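# The Input Dimension of the Variational Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian process (VGP) approximates a posterior over $d$ latent variables by warping $c$ Gaussian inputs. It is trained through a lower bound that uses a factorized Gaussian auxiliary model. We determine how the best value of this bound depends on $c$. For large $d$ and $1\le c\lesssim\sqrt{d\log d}$, its worst-case distance to the log evidence is
$$\Theta\Big(\frac dc\log(c+1)\Big).$$
The upper bound holds for every posterior whose log density is continuous and of polynomial growth. The lower bound holds for any amount of variational data and any inference network. It is attained by a standard normal prior with one noisy observation of the sum. We also show that a Cauchy auxiliary model reduces the worst-case gap of a single input from $\Theta(d)$ to $O(\sqrt{d\log d})$.

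## 1 Introduction

Hierarchical variational models gain flexibility by adding latent variables to the approximating family. Their marginal density is then intractable, so they are fitted with a looser bound, in which an auxiliary model tries to recover the added variables (Agakov & Barber, 2004; Ranganath et al., 2016).

The VGP of Tran et al. (2016) is such a model. It has a free parameter, the dimension $c$ of its latent input, and its kernel can switch inputs off during inference. Yet both its approximation theorem and its experiments take $c=d$. This leaves a question: how many nats does the objective lose when $c$ is smaller?

Counting dimensions does not answer it. A single input can follow a space-filling curve through the whole posterior. The difficulty is that the auxiliary model must then recover the input, with Gaussian error bars, from a noisy point near that curve.

This paper makes three contributions.

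1. We construct VGPs whose gap is $O\big(\frac dc\log(c+1)+\sqrt{d\log d}\big)$. The constant does not depend on the smoothness, conditioning or number of modes of the posterior.
2. We prove a matching lower bound for $c\lesssim\sqrt{d\log d}$. In high dimension, $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ inputs are therefore necessary and sufficient to guarantee a gap of $\epsilon$ nats per latent variable.
3. We trace the barrier to the tails of the auxiliary model. One input with a Cauchy auxiliary model has the same guarantee as $\sqrt{d\log d}$ inputs with a Gaussian one. Importance weighting needs exponentially many samples to remove the barrier.

**Technical summary.** The VGP can be read as a code that sends its input through a Gaussian channel. A small gap requires the outputs to fill the posterior. It also requires distant inputs to be confused only with exponentially small weight, since the auxiliary model pays for posterior variance.

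For the upper bound, we discard part of the latent space so that the rest can be ordered with nearby points close together in the order. We place a random code on what remains and fold the order into $c$ dimensions. For the lower bound, we cut the latent space into cells according to the auxiliary model's output and blur each cell. A Fourier argument forces the blurred cells to overlap, while the variance constraint forbids it.

## 2 The gap of the variational Gaussian process

We first review the model and its objective, and then state the main results. Throughout, $C$ and $\kappa$ denote positive absolute constants, and $C$ may change from line to line.

### 2.1 Variational Gaussian processes

Write $p(z)$ for the posterior density $p(z\mid x)$ on $\mathbb R^d$. Call $p$ *admissible* if it is positive and continuous and $|\log p|$ is bounded by a polynomial.

A VGP has a kernel $k(\xi,\xi')=\sigma_{\rm ard}^2\exp(-\frac12\sum_j\omega_j(\xi_j-\xi_j')^2)$ on $\mathbb R^c$ and a finite set of variational data $\{(s_n,t_n)\}$. Conditioning on these data gives the mean and variance
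$$\mu(\xi)=K_{\xi s}K_{ss}^{-1}t,\qquad v(\xi)=k(\xi,\xi)-K_{\xi s}K_{ss}^{-1}K_{\xi s}^\top .$$
We take the mean-field layer to be Gaussian, with the $d$ outputs of the process as its means and with learned variances $\Sigma_0=\operatorname{diag}(\tau_1^2,\dots,\tau_d^2)\succ0$. Writing $f$ for the value of the random mapping at $\xi$,
$$\xi\sim\mathcal N(0,I_c),\qquad f\mid\xi\sim\mathcal N(\mu(\xi),v(\xi)I_d),\qquad z\mid f\sim\mathcal N(f,\Sigma_0).$$

### 2.2 Variational objective

As in Tran et al. (2016), the auxiliary model $r(\xi,f\mid z)$ is a fully factorized Gaussian on $\mathbb R^{c+d}$. We allow its means and variances to be arbitrary measurable functions of $z$. The objective is
$$\widetilde{\mathcal L}=\mathbb E_q\big[\log p(x,z)+\log r(\xi,f\mid z)-\log q(\xi,f,z)\big],$$
and its *gap* is
$$G=\log p(x)-\widetilde{\mathcal L}=\operatorname{KL}\big(q(\xi,f,z)\,\|\,p(z)\,r(\xi,f\mid z)\big).\tag{1}$$
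Let $\Gamma_c(p)$ be the infimum of $G$ over all VGPs with $c$ inputs and all such auxiliary models. This is the loss that remains when capacity and optimization are unlimited.

### 2.3 Input dimension theorems

The following heuristic suggests the answer. Let $\mu$ take finitely many values, called codewords, whose noise clouds fill a fraction $e^{-g}$ of the posterior. Given a typical $z$, the wrong codewords then have total weight about $e^{-g}$.

A cluster $L$ times wider than the noise holds about $L^d$ codewords. In $c$ dimensions, their inputs span a distance $L^{d/c}$ times that of one codeword. The variance of $\xi$ given $z$ stays small when $e^{-g}L^{2d/c}\lesssim1$. Keeping different clusters apart costs about $d/L$ further nats. The choice $L=c$ gives a total of order $(d/c)\log(c+1)$.

The first theorem shows that no VGP does better, even on a simple model. Take $z\sim\mathcal N(0,I_d)$ and $x\mid z\sim\mathcal N(z_1+\dots+z_d,1)$, and observe $x=0$. The posterior is
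$$p_\star=\mathcal N(0,P^{-1}),\qquad P=I+\mathbf 1\mathbf 1^\top .$$

**Theorem 1 (Lower bound).** *For all $c,d\ge1$,*
$$\Gamma_c(p_\star)\ \ge\ \kappa\,\frac dc\log(c+1)-c-\log(d+1).$$

See Appendix A for a proof. It applies to arbitrary measurable $\mu$ and $v\ge0$, so it covers every kernel. It also allows an arbitrary conditional $r(f\mid\xi,z)$.

**Theorem 2 (Upper bound).** *For all $c,d\ge1$ and every admissible $p$,*
$$\Gamma_c(p)\ \le\ C\Big(\frac dc\log(c+1)+\sqrt{d\log(d+1)}\Big).$$

See Appendix B for a proof. The bounds match until the two terms in Theorem 2 become comparable.

**Corollary.** *There are absolute constants $\kappa_0,d_0>0$ such that, for $d\ge d_0$ and $1\le c\le\kappa_0\sqrt{d\log d}$,*
$$\sup_{p\ \mathrm{admissible}}\Gamma_c(p)\ \asymp\ \Gamma_c(p_\star)\ \asymp\ \frac dc\log(c+1).$$

*Proof.* Put $A=(d/c)\log(c+1)$. The function $c^2/\log(c+1)$ is increasing and $\log(c+1)/c$ is decreasing. For large $d$, evaluating them at the end of the range gives $c\le2\kappa_0^2A$ and $A\ge\sqrt{d\log d}/(2\kappa_0)$. Take $\kappa_0^2=\kappa/8$ and apply the theorems. ∎

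In particular, the worst-case gap is $o(d)$ exactly when $c\to\infty$, however slowly.

### 2.4 Linear mappings

The gain in Theorem 2 requires nonlinearity. Consider factor analysis, $q(z)=\mathcal N(z;b,VV^\top+D)$ with $V\in\mathbb R^{d\times c}$ and $D$ diagonal. Let $G_0=\operatorname{KL}(q\|p_\star)$.

The entropy inequality used in Appendix A gives $\operatorname{tr}D\le\mathbb E_q(\mathbf 1^\top z)^2\le4G_0+2$. Project onto the orthogonal complement of $\mathbf 1$ and the columns of $V$, which has dimension $n\ge d-c-1$. There $p_\star$ is standard normal, and the covariance of $q$ has trace at most $\operatorname{tr}D$. If $\operatorname{tr}D\le n/2$, the projected divergence is at least $\frac n2(\log2-\frac12)$. Otherwise $4G_0+2>n/2$. In both cases
$$G_0\ge(d-c-5)/11 .$$
Linear mappings therefore leave a gap of order $d$ even at $c=d/2$.

## 3 Auxiliary inference

We now consider two ways of modifying auxiliary inference while keeping the variational family fixed.

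### 3.1 Heavy tails

A Gaussian auxiliary model charges a confusion between two inputs according to their squared distance. A Cauchy model charges only the logarithm of the distance. This lets a single input do much more.

**Theorem 3 (Heavy tails).** *Let $c=1$, and replace the factor $r(\xi\mid z)$ by a Cauchy density whose location and scale depend on $z$. For every admissible $p$, the infimum of the gap (1) is at most $C\sqrt{d\log(d+1)}$.*

See Appendix B for a proof. The inference network has the same number of outputs as before. With a Gaussian factor, the gap at $p_\star$ is of order $d$.

### 3.2 Importance weighting

Sobolev & Vetrov (2019) tighten the objective by drawing $n$ additional samples from $r$. They replace the ratio $q(\xi,f,z)/r(\xi,f\mid z)$ by its average over the original sample and the new ones.

Dropping the new terms from the average shows that the objective increases by at most $\log(n+1)$. In the range of the Corollary, halving the optimal gap at $p_\star$ therefore requires
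$$n+1\ge\exp\Big(\Omega\Big(\frac dc\log(c+1)\Big)\Big),$$
even if $q$ and $r$ are optimized for the new objective.

## 4 Related work

The approximation theorem of Tran et al. (2016) concerns the marginal $q(z)$. So do the approximation results for Gaussian process transformations of Kundu & Dunson (2014) and Plummer et al. (2020). Plummer (2025) develops approximation and statistical theory for semi-implicit inference. None of these works measures the loss from a Gaussian auxiliary model as a function of $c$.

The closest results on tightness concern variational auto-encoders, where the divergence runs in the opposite direction. Dai & Wipf (2019) show that Gaussian encoders can become exact for a positive density when the latent dimension is at least the data dimension. Shekhovtsov et al. (2022) characterize exactly tight exponential-family auto-encoders and prove a stability result on finite spaces. Our results concern the regime $c\ll d$ and determine the order of the gap there.

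Analog communication studies related tradeoffs between local accuracy and large errors (Ziv, 1970; Merhav, 2019). Comparing one code at two nearby noise levels is an established converse technique in that field (Kochman et al., 2019). Those works measure distortion. The gap (1) instead involves the expected logarithm of the conditional variance, and both the noise level and the decoder's error bars may vary over arbitrarily many scales.

Our proofs borrow several ideas. The ordering in Lemma 1 is a Euclidean version of the nested padded partitions of Mendel & Naor (2007), which build on Calinescu et al. (2004). Random codes without a power constraint go back to Poltyrev (1994), and Anantharam & Baccelli (2015) treat their Poisson form. Lemma 4 adapts the flat limit of kernel interpolation (Driscoll & Fornberg, 2002). The smoothing argument in Appendix A is related to linear programming bounds for packings and codes (Cohn & Elkies, 2003; Navon & Samorodnitsky, 2009).

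## 5 Discussion

The input dimension of the VGP controls the worst-case gap per latent variable, at the rate $\log(c+1)/c$. In high dimension, the number of inputs needed for a given accuracy per variable does not grow with $d$.

The upper bounds are statements about capacity. They place no limit on the variational data or the inference network, and they do not show that stochastic optimization finds the construction. We have not determined the leading constant, the order of the gap for $c\gg\sqrt{d\log d}$, or whether Theorem 3 is sharp. The lower bound does not cover full-covariance auxiliary models, or mean-field variances that depend on $\xi$ separately in each coordinate.

## Appendix A: Proof of Theorem 1

Let $p=p_\star$, and fix a VGP and an auxiliary model with gap $G$. Integrating out $f$ gives
$$z=\mu(\xi)+\Sigma(\xi)^{1/2}\varepsilon,\qquad\Sigma(\xi)=\Sigma_0+v(\xi)I,\qquad r(\xi\mid z)=\prod_{j=1}^c\mathcal N\big(\xi_j;m_j(z),\sigma_j(z)^2\big),$$
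where $\varepsilon$ is standard normal and independent of $\xi$. Let $Q$ be the law with density $q(\xi,z)$, and $R$ the law with density $p(z)r(\xi\mid z)$. By data processing, $\operatorname{KL}(Q\|R)\le G$.

Put $g=\max\{G,c,\log(d+1)\}$. It suffices to show that $g\ge\kappa(d/c)\log(c+1)$. Since $\log(c+1)\le c$, we may assume $g\le d$.

### A.1 Typical pairs

Define
$$\rho=\log\frac{dQ}{dR},\qquad M=\sum_j\frac{(\xi_j-m_j(z))^2}{\sigma_j(z)^2}.$$
The negative part of $\rho$ has $Q$-mean at most $1/e$, so $\mathbb E_Q|\rho|\le2g$.

Under $R$, the variables $M$, $z^\top Pz$ and $(\mathbf 1^\top z)^2$ have laws $\chi_c^2$, $\chi^2_d$ and $\frac d{d+1}\chi_1^2$. The entropy inequality $\mathbb E_QY\le4\operatorname{KL}(Q\|R)+4\log\mathbb E_Re^{Y/4}$ gives
$$\mathbb E_QM\le6g,\qquad\mathbb E_Q\,z^\top Pz\le6d,\qquad\mathbb E_Q\operatorname{tr}\Sigma(\xi)\le\mathbb E_Q(\mathbf 1^\top z)^2\le6g.\tag{2}$$
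The last bound uses $\operatorname{Var}(\mathbf 1^\top z\mid\xi)=\operatorname{tr}\Sigma(\xi)$, which holds because $\Sigma(\xi)$ is diagonal.

Set $K=50g$. Call $(\xi,z)$ *typical* if
$$|\rho|,\ M,\ \operatorname{tr}\Sigma(\xi)\le K\qquad\text{and}\qquad|\xi|^2,\ |\varepsilon|^2,\ z^\top Pz\le50d.$$
By Markov's inequality, the set $\mathcal A$ of typical pairs has $Q(\mathcal A)\ge1/2$. Writing out the Gaussian densities in $\rho$ shows that, for an absolute constant $C_1$,
$$\Big|\tfrac12\log\det\Sigma(\xi)-\sum_j\log\sigma_j(z)\Big|\le C_1d\quad\text{on }\mathcal A.\tag{3}$$

Let $w(z)=\int1_{\mathcal A}\,q(\xi,z)\,d\xi$ and $B=\{z:w(z)\ge p(z)/4\}$. Then
$$w\le e^Kp,\qquad\int_Bw\ge\tfrac14,\qquad p\ge e^{-26d}\ \text{ on }B.$$
For $z\in B$, the probability density $\nu_z(\xi)=1_{\mathcal A}\,q(\xi,z)/w(z)$ satisfies
$$\nu_z(\xi)\le4e^Kr(\xi\mid z).\tag{4}$$

### A.2 Cells

Let $\Lambda=C_2K$, where the absolute constant $C_2\ge2$ is chosen in A.6. No constant before A.6 depends on $C_2$. Define
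$$n_j(z)=\Big\lfloor\frac{\log\sigma_j(z)}{2\Lambda}\Big\rfloor,\qquad h_j(z)=e^{2\Lambda(n_j(z)+2)},\qquad k_j(z)=\Big\lfloor\frac{m_j(z)}{h_j(z)}\Big\rfloor .$$
Note that $\sigma_j\le e^{-2\Lambda}h_j$. The label $W=(n,k)\in\mathbb Z^{2c}$ splits $B$ into cells $B_W$. Put $\ell_W=2\Lambda\sum_jn_j$, so that
$$\ell_W\le\sum_j\log\sigma_j(z)\le\ell_W+2\Lambda c\quad\text{on }B_W.\tag{5}$$

The labels have $4^c$ parity patterns. Fix a pattern whose cells carry $w$-mass at least $4^{-c-1}$. From now on, $W$ ranges over the nonempty cells with this pattern. Let
$$J(z)=\{\xi:\ |\xi_j-m_j(z)|\le e^\Lambda\sigma_j(z)\text{ for all }j\}.$$

**Claim.** *If $z\in B_W$, $z'\in B_{W'}$, $W\ne W'$ and $\ell_W\ge\ell_{W'}$, then $\nu_z(J(z'))\le1/2$.*

*Proof.* Suppose not. Applying (4) to coordinate $j$ gives
$$\frac12<4e^K\,\frac{2e^\Lambda\sigma_j(z')}{\sqrt{2\pi}\,\sigma_j(z)},$$
so $\sigma_j(z)\le e^{2\Lambda}\sigma_j(z')$. Hence $n_j\le n_j'+1$, and parity improves this to $n_j\le n'_j$. This holds for every $j$, and $\ell_W\ge\ell_{W'}$, so $n=n'$.

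Some $\xi\in J(z')$ forms a typical pair with $z$. Therefore
$$|m_j(z)-m_j(z')|\le\sqrt K\sigma_j(z)+e^\Lambda\sigma_j(z')\le h_j.$$
Thus $|k_j-k'_j|\le1$, and parity gives $k=k'$. This contradicts $W\neq W'$. ∎

We next attach a covariance to each cell. Let $v_W$ be the least $v\ge0$ with $\frac12\log\det(\Sigma_0+vI)\ge\ell_W-C_1d$, and put $\Sigma_W=\Sigma_0+v_WI$. The number $v_W$ is a nondecreasing function of $\ell_W$. By (3) and (5),
$$v_W\le v(\xi)\quad\text{whenever }(\xi,z)\in\mathcal A\text{ and }z\in B_W.\tag{6}$$
In particular, $\operatorname{tr}\Sigma_W\le K$.

The same pairs satisfy $|\xi_j-k_jh_j|\le2h_j$. The density of $\xi$ is at most one, so
$$\tfrac14e^{-26d}\,|B_W|\le\int_{B_W}w\le\prod_j4h_j=4^ce^{\ell_W+4\Lambda c}.$$
Consequently
$$|B_W|\le L^d(\det\Sigma_W)^{1/2},\qquad L=Ce^{4\Lambda c/d}\ge1.\tag{7}$$

### A.3 Blurring

Let $\delta=\frac14\sqrt{g/d}\le\frac14$, and define
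$$F_W(y)=\int_{B_W}w(z)\,\mathcal N(y;z,\delta\Sigma_W)\,1\{p(y)\ge e^{-K}p(z)\}\,dz.$$

The indicator retains at least a quarter of the mass. To see this, let $\eta\sim\mathcal N(0,\delta\Sigma_W)$. Then $\mathbb E\,\eta^\top P\eta=2\delta\operatorname{tr}\Sigma_W\le K/2$, so $\eta^\top P\eta\le2K$ with probability at least $3/4$. Also $z^\top P\eta\le0$ with probability at least $1/2$. When both hold, $p(z+\eta)\ge e^{-K}p(z)$.

Thus $F=\sum_WF_W$ has integral at least $4^{-c-2}$. By Cauchy–Schwarz,
$$e^{-K}\le\Big(\int F\Big)^2\le\int\frac{F^2}p=\sum_{W,W'}I_{W,W'},\qquad I_{W,W'}=\int\frac{F_WF_{W'}}p.\tag{8}$$

### A.4 Overlap of a cell with itself

Put $u=u_W=1_{B_W}w/\sqrt p$. The two indicators in $F_W^2$ give $1/p(y)\le e^K/\sqrt{p(z)p(z')}$. Integrating over $y$ and using Plancherel's identity,
$$I_{W,W}\le e^K(2\pi)^{-d}\int|\hat u(\omega)|^2e^{-\delta\omega^\top\Sigma_W\omega}\,d\omega .$$

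We have $|\hat u|^2\le|B_W|\,\|u\|_2^2$, and a ball of radius $a$ has volume at most $(2\pi ea^2/d)^{d/2}$. By (7), the region $\omega^\top\Sigma_W\omega\le d/(2L^2)$ therefore contributes at most $e^K(e/4\pi)^{d/2}\|u\|_2^2$. Its complement contributes at most $e^{K-\delta d/(2L^2)}\|u\|_2^2$, which is the larger of the two bounds. Since $\sum_W\|u_W\|_2^2\le\int w^2/p\le e^K$,
$$\sum_WI_{W,W}\le2\exp\Big(2K-\frac{\delta d}{2L^2}\Big).\tag{9}$$

### A.5 Overlap of distinct cells

By symmetry, at the cost of a factor of two we may restrict to $\ell_W\ge\ell_{W'}$. The indicator in $F_{W'}$ gives $w(z')/p(y)\le e^{2K}$. Hence
$$I_{W,W'}\le e^{2K}\int_{B_W}\int_{B_{W'}}w(z)\,\mathcal N\big(z';z,\delta(\Sigma_W+\Sigma_{W'})\big)\,dz'\,dz.$$
By the Claim, we may substitute
$$w(z)\le2\int1_{\mathcal A}(\xi,z)\,1\{\xi\notin J(z')\}\,q(\xi,z)\,d\xi .$$

Sum over the pairs $W\ne W'$, and fix $\xi$ and $z'$. The point $z'$ determines $W'$. By (3) and (5), at most $Cd$ values of $\ell_W\in2\Lambda\mathbb Z$ contribute. For each contributing value, $\Sigma_W$ is fixed, and $v_{W'}\le v_W\le v(\xi)$ by (6). Enlarge the union of the corresponding cells $B_W$ to $\mathbb R^d$ and drop $1_{\mathcal A}$. The integral over $z$ is then
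$$q(\xi)\,\mathcal N\big(z';\mu(\xi),\ \Sigma(\xi)+\delta(2\Sigma_0+tI)\big),\qquad t=v_W+v_{W'}\in[0,2v(\xi)].\tag{10}$$

For $i=1,\dots,d$, let $Q_i$ be the law whose density $q_i$ is (10) with $t=2iv(\xi)/d$. Rounding $t$ up to one of these values multiplies each coordinate variance by at most $1+2\delta/d$. So (10) is at most $e^\delta\sum_iq_i(\xi,z')$, and
$$\sum_{W\ne W'}I_{W,W'}\le Cd\,e^{2K}\sum_{i=1}^dQ_i\big(\xi\notin J(z)\big).$$

Under $Q_i$, each conditional variance of $z$ given $\xi$ is its value under $Q$ times a factor $1+b$, with $0\le b\le2\delta$. The squared likelihood ratio of such a coordinate has mean $(1-b^2)^{-1/2}$. Therefore
$$\mathbb E_Q(q_i/q)^2\le(1-4\delta^2)^{-d/2}\le e^{g/4}.$$
By (2), $Q(\xi\notin J(z))\le Q(M>e^{2\Lambda})\le6ge^{-2\Lambda}$. Cauchy–Schwarz and $d\le e^g$ now give
$$\sum_{W\ne W'}I_{W,W'}\le Cd^2e^{2K+g/8}\sqrt{6g}\,e^{-\Lambda}\le Ce^{3K-\Lambda}.\tag{11}$$

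### A.6 Conclusion

Choose $C_2$ so that (11) is at most $e^{-K}/2$. Then (8) and (9) imply $\delta d/(2L^2)\le4K$. Substituting the values of $\delta$, $K$ and $L$,
$$\frac dg\le CL^4\le Ce^{Ccg/d}.$$
With $y=cg/d$, this says $c\le Cye^{Cy}$. Hence $c+1\le e^{2Cy}$, which gives $g\ge\kappa(d/c)\log(c+1)$. ∎

## Appendix B: Proofs of Theorems 2 and 3

We build a code indexed by $[0,1]$, fold the index into $c$ Gaussian inputs, and realize the result as a limit of VGPs.

### B.1 Ordering the latent space

**Lemma 1.** *Let $S\subset\mathbb R^d$ be a cube and let $L\ge1$. There is a random totally ordered set $\mathcal K\subset S$ with two properties.*

1. *The probability $\pi_0=\Pr(x\in\mathcal K)$ does not depend on $x\in S$, and $\pi_0\ge e^{-2d/L}$.*
2. *If $x,y,x'\in\mathcal K$ and $y$ lies between $x$ and $x'$, endpoints included, then*
$$|y-x|\le R(|x-x'|),\qquad R(a)=8L\sqrt d\,(1+a/\sqrt d)^2.$$

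*Proof.* Put $a_k=2^k\sqrt d$ and $R_k=L4^k\sqrt d$ for $0\le k\le k_*$, where $a_{k_*}\ge\operatorname{diam}S$. Independently for each $k$, draw a sequence of independent uniform centers in the $(R_k+a_k)$-neighborhood of $S$. Let $i_k(x)$ be the index of the first center within distance $R_k+a_k$ of $x$.

Keep $x$ if, for every $k$, this center is within distance $R_k$ of $x$. This has probability
$$\prod_k(1+2^{-k}/L)^{-d}\ge e^{-2d/L}.$$
If $x$ and $x'$ are kept and $|x-x'|\le a_k$, the level-$k$ center of each is within $R_k+a_k$ of the other. Hence $i_k(x)=i_k(x')$.

Order the kept points lexicographically by $(i_{k_*},\dots,i_0)$, breaking ties by their coordinates. Given $x$ and $x'$, take the least $k$ with $a_k\ge|x-x'|$. Their indices agree at all levels from $k$ upward, and so do those of any $y$ between them. Thus $|y-x|\le2R_k$. Finally, $2^k\le2(1+|x-x'|/\sqrt d)$. ∎

### B.2 A code with a scalar index

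For a step function $X:[0,1]\to\mathbb R^d$ and $s>0$, let $T$ be uniform and let $z=X(T)+s\varepsilon$. Let $T'$ be a conditionally independent copy of $T$ given $z$. Write $\mathbb E'=\mathbb E[\,\cdot\mid T,z]$, and define
$$\Delta_\theta=-\mathbb E\log p(z)-\frac d2\log(2\pi es^2)+\frac1\theta\,\mathbb E\log\mathbb E'|T-T'|^\theta .$$

**Lemma 2.** *Let $p$ be admissible, $L\ge1$ and $\theta=4/L$. There are $s>0$ and a step function $X$ with finitely many steps such that*
$$\Delta_\theta\le C\Big(\frac dL\log(2L)+L+\sqrt{d\log(d+1)}\Big).$$

*Proof.* Choose a closed cube $S$ with $\int_Sp\ge1/2$. By admissibility, for small $s$ and all $x,x'\in S$,
$$\frac{p(x')}{p(x)}\le2+\frac{|x-x'|}s,\qquad\log p(x)-\mathbb E\log p(x+s\varepsilon)\le1.\tag{12}$$
Rescaling $z$ leaves $\Delta_\theta$ unchanged, so assume $s=1$. Let $\gamma$ be the standard normal density on $\mathbb R^d$.

*The code.* Take $\mathcal K$ from Lemma 1. Let $\Pi$ be an independent Poisson process on $S$ of intensity $\lambda=(2\pi e)^{-d/2}e^{-b}$, with $b\ge0$ chosen below. Put $\mathcal X=\Pi\cap\mathcal K$ and $Z=\sum_{x\in\mathcal X}p(x)$. When $Z>0$, assign to the points $x\in\mathcal X$, in order, consecutive intervals of length $p(x)/Z$. Let $X=x$ on the interval of $x$.

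Suppose $X(T)=x$ and $z=x+\varepsilon$. The conditional probability that $X(T')=x'$ is at most
$$\frac{p(x')\gamma(z-x')}{p(x)\gamma(\varepsilon)}.$$
If $x'=x$, then $|T-T'|\le p(x)/Z$. Otherwise, Lemma 1 and (12) give
$$|T-T'|\le\frac{p(x)}Z(2+R)N_x(R).$$
Here $R=R(|x-x'|)$, and $N_x(R)$ counts the points of $\Pi$ within distance $R$ of $x$. Define
$$U_x(\varepsilon)=\sum_{x'\in\Pi\setminus\{x\}}(2+|x-x'|)\frac{\gamma(x+\varepsilon-x')}{\gamma(\varepsilon)}\big((2+R)N_x(R)\big)^\theta,\qquad Y_x=\frac1\theta\mathbb E_\varepsilon\log(1+U_x(\varepsilon)).$$
These quantities do not depend on $\mathcal K$. We have $\mathbb E'|T-T'|^\theta\le(p(x)/Z)^\theta(1+U_x(\varepsilon))$, so (12) gives
$$\Delta_\theta\le1-\log Z-\frac d2\log(2\pi e)+\frac1Z\sum_{x\in\mathcal X}p(x)Y_x.\tag{13}$$

*The average confusion.* We use the Mecke formula
$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\lambda\int_S\mathbb EF(x,\Pi\cup\{x\})\,dx\qquad(F\ge0)$$
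(Last & Penrose, 2017, Theorem 4.1). Let $\mathbb E_x$ denote expectation with $\Pi$ replaced by $\Pi\cup\{x\}$.

After both $x$ and $x'$ are added, $N_x(R)$ is two plus a Poisson variable. Its Poisson part has mean at most $u^d$, where $u=R/\sqrt d\ge8$. Since $\theta\le4$ and $2+R\le u^{2d}$, the mean of $((2+R)N_x(R))^\theta$ is at most $(Cu)^{3\theta d}$. Put $k=6\theta d+1\le25d$. The Mecke formula yields
$$\mathbb E_xU_x(\varepsilon)\le\frac\lambda{\gamma(\varepsilon)}\,2\sqrt d\,(CL)^{3\theta d}\int\gamma(\varepsilon-y)\big(1+|y|/\sqrt d\big)^k\,dy.$$

The norm of a standard normal vector has $L^k$ norm at most $\sqrt{d+k}$. The integral is therefore at most $C^k(1+|\varepsilon|/\sqrt d)^k$. Moreover,
$$\frac\lambda{\gamma(\varepsilon)}=e^{-b+(|\varepsilon|^2-d)/2},\qquad\log(1+a)\le\log2+\frac{(a^2-1)_+}4 .$$
It follows that
$$\log\mathbb E_xU_x(\varepsilon)\le-b+b_0+7(|\varepsilon|^2-d)_+,\qquad b_0=C\Big(\frac dL\log(2L)+\log(d+1)\Big).$$

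The Chernoff bound for $\chi^2_d$ gives $t=C\sqrt{d\log(d+1)}$ with $\mathbb E(|\varepsilon|^2-d-t)_+\le1$. Set $b=b_0+7t$. By Jensen's inequality,
$$\mathbb E_xY_x\le(\log2+7)/\theta\le2L.$$

*Choosing a realization.* By the Mecke formula and Lemma 1, $\mathbb EZ\ge\lambda\pi_0/2$ and
$$\mathbb E\sum_{x\in\mathcal X}p(x)(4L-Y_x)\ge2L\,\mathbb EZ.$$
Fix a realization in which the sum is at least $2L\,\mathbb EZ$. Since $Y_x\ge0$, it satisfies $Z\ge\lambda\pi_0/4$. It also satisfies $\sum p(x)Y_x\le4LZ$. Now (13) gives
$$\Delta_\theta\le1+\log4+b+2d/L+4L.\qquad∎$$

### B.3 Folding the index

The Hilbert curve $H:[0,1]\to[0,1]^c$ maps the $2^{nc}$ dyadic intervals of length $2^{-nc}$ onto the distinct dyadic cubes of side $2^{-n}$. Consecutive intervals go to adjacent cubes (see He & Owen, 2016). Thus $H$ preserves Lebesgue measure, is invertible outside null sets, and satisfies
$$\|H(t)-H(t')\|_\infty\le4|t-t'|^{1/c}.$$

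Let $\Phi$ be the standard normal CDF, and set $\xi_j=\Phi^{-1}(H_j(T))$. Then $\xi\sim\mathcal N(0,I_c)$, and $X(T)=\mu(\xi)$ almost surely for a bounded measurable $\mu$.

For $0<\alpha\le2$, let $m_j(z)$ be the smallest minimizer of $m\mapsto\mathbb E[\,|\xi_j-m|^\alpha\mid z]$, and let $\sigma_j(z)^\alpha$ be the minimum. The law of $\xi_j$ given $z$ is a mixture of finitely many fixed laws. Each has density bounded by a multiple of the normal density. Hence $m_j$ and $\log\sigma_j$ are bounded functions of $z$.

**Lemma 3.** *With $\theta=2\alpha/c$,*
$$\sum_{j=1}^c\mathbb E\log\sigma_j(z)\le Cc+\frac1\theta\,\mathbb E\log\mathbb E'|T-T'|^\theta.$$

*Proof.* For real $a,a'$, put $u=\Phi(a)$, $u'=\Phi(a')$ and $\beta=\min(u,1-u)$. Then
$$|a-a'|\le\frac3\beta\,|u-u'|\,(1+|a|+|a'|).\tag{14}$$
If $|u-u'|>\beta/2$, this follows from the triangle inequality. Otherwise, concavity of $\Phi'\circ\Phi^{-1}$ bounds the derivative of $\Phi^{-1}$ between $u$ and $u'$ by $\sqrt{2\pi}/\beta$.

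Let $\xi'$ correspond to $T'$, and let $\beta_j=\min(H_j(T),1-H_j(T))$. Minimality, (14) and Cauchy–Schwarz give
$$\sigma_j(z)\le\big(\mathbb E'|\xi_j'-\xi_j|^\alpha\big)^{1/\alpha}\le\frac{12}{\beta_j}\big(\mathbb E'|T-T'|^\theta\big)^{1/(2\alpha)}\big(\mathbb E'(1+|\xi_j|+|\xi_j'|)^4\big)^{1/4}.$$
Take logarithms and expectations. We have $\mathbb E\log(1/\beta_j)=1+\log2$. The last factor contributes at most $C$ by Jensen's inequality, because $\xi_j$ and $\xi'_j$ are each standard normal. Summing over $j$ proves the lemma. ∎

### B.4 Realization by a VGP

**Lemma 4.** *Let $p$ be admissible, $\mu$ bounded and measurable, and $s>0$. Let $r(\xi\mid z)$ be a conditional density with $\sup_{\xi,z}|\log r(\xi\mid z)|/(1+|\xi|^2)<\infty$. There are VGPs, with auxiliary models of the form $r(\xi\mid z)\,\mathcal N(f;z,\tau^2I)$, whose gaps converge to*
$$-\frac c2\log(2\pi e)-\frac d2\log(2\pi es^2)-\mathbb E\big[\log p(z)+\log r(\xi\mid z)\big],\qquad z=\mu(\xi)+s\varepsilon.\tag{15}$$

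*Proof.* Take $\sigma_{\rm ard}=s$ and $\Sigma_0=\tau^2I$ with $\tau\le1$. The factors $q(z\mid f)$ and $\mathcal N(f;z,\tau^2I)$ cancel in (1). A VGP with mean $\tilde\mu$ and variance $v$ therefore has gap
$$-\frac c2\log(2\pi e)-\frac d2\mathbb E\log(2\pi e\,v(\xi))-\mathbb E\,\Psi\big(\xi,\tilde\mu(\xi),v(\xi)+\tau^2\big),$$
where $\Psi(\xi,x,u)$ is the mean of $\log p(z)+\log r(\xi\mid z)$ under $z\sim\mathcal N(x,uI)$.

The function $\Psi$ is continuous in $(x,u)$ for $u>0$. For $u\le s^2+1$, it is bounded in absolute value by a multiple of $1+|\xi|^2+|x|^k$, for some $k\ge1$. The last expectation is thus continuous when the means converge in Gaussian $L^k$ and the variances converge pointwise to a positive constant. Polynomials are dense in Gaussian $L^k$. It therefore suffices to attain (15) in the limit when $\mu$ is a polynomial, say of degree at most $n$ in each variable.

Fix $a\in\mathbb R^c$ and $0<\eta\le1$. Set every $\omega_j=\eta^2$, and place the variational inputs at $(a+y)/\eta$ for $y\in\{0,\dots,n\}^c$. The matrix $K_{ss}$ is invertible and does not depend on $a$ or $\eta$. By choosing the variational outputs, we can make each coordinate of the mean any linear combination of the functions
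$$e^{-\eta^2|\xi|^2/2+\eta a\cdot\xi}\,e^{\eta y\cdot\xi}.$$
In particular, we can take
$$\tilde\mu(\xi)=e^{-\eta^2|\xi|^2/2+\eta a\cdot\xi}\ \mu\Big(\frac{e^{\eta\xi_1}-1}\eta,\dots,\frac{e^{\eta\xi_c}-1}\eta\Big).$$
As $\eta\to0$, this converges pointwise to $\mu$ and is dominated by an exponential function of $|\xi|$. So it converges in Gaussian $L^k$.

The variance is $v(\xi)=s^2v_0(\eta\xi-a)$, where $v_0$ is the conditional variance of the unit Gaussian kernel given the grid $\{0,\dots,n\}^c$. The function $v_0$ is real analytic, and $1-v_0$ has Gaussian decay. The logarithm of the absolute value of a nonzero real analytic function is locally integrable. Hence $\log v_0\in L^1(\mathbb R^c)$.

For large $|a|$, the function $\log v_0$ is continuous at $-a$. The densities of $\eta\xi$ concentrate at zero and tend uniformly to zero away from it. Therefore
$$\mathbb E\log v(\xi)\to\log\big(s^2v_0(-a)\big)\qquad(\eta\to0),$$
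and $v(\xi)\to s^2v_0(-a)$ pointwise. Finally let $|a|\to\infty$, so that $v_0(-a)\to1$, and let $\tau\to0$. ∎

### B.5 Completing the proofs

*Proof of Theorem 2.* Let $c_0=\lceil\sqrt{d\log(d+1)}\,\rceil$, and first suppose $c\le c_0$. Apply Lemma 2 with $L=c$ and Lemma 3 with $\alpha=2$. Take $r(\xi\mid z)=\prod_j\mathcal N(\xi_j;m_j(z),\sigma_j(z)^2)$. Its moments match the conditional moments of $\xi$, so
$$-\mathbb E\log r(\xi\mid z)=\frac c2\log(2\pi e)+\sum_j\mathbb E\log\sigma_j(z).$$
Thus (15) is at most $\Delta_{4/c}+Cc$. The auxiliary models in Lemma 4 are then fully factorized Gaussians, so Lemmas 2 and 4 give the stated bound.

If $c>c_0$, let $\mu$ depend only on the first $c_0$ inputs, and use standard normal auxiliary factors for the others. These inputs contribute zero to (15). The resulting bound is $C\sqrt{d\log(d+1)}$. ∎

*Proof of Theorem 3.* Take $c=1$, $L=2+\sqrt{d\log(d+1)}$ and $\alpha=2/L\le1$. Let $r(\xi\mid z)$ be Cauchy with location $m_1(z)$ and scale $\sigma_1(z)$. Put $Y=|\xi-m_1(z)|/\sigma_1(z)$, so that $\mathbb EY^\alpha=1$. Since $\log(1+Y^2)\le\frac2\alpha\log(1+Y^\alpha)$, Jensen's inequality gives
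$$-\mathbb E\log r(\xi\mid z)\le\log\pi+\mathbb E\log\sigma_1(z)+L\log2.$$
By Lemma 3, (15) is at most $\Delta_{4/L}+C+L\log2$. By Lemma 2, this is at most $C\sqrt{d\log(d+1)}$. Lemma 4 completes the proof. ∎
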